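# Gaussian measure of unions of many basic semi-algebraic sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasserre and Emin bound the measure of a union of $p$ basic semi-algebraic sets by a hierarchy of semidefinite programs with one unknown measure per set, in place of the $2^p$ terms of inclusion-exclusion. This is a saving only if the required order $d$ grows slowly with $p$. We determine this growth for the Gaussian measure, uniformly in the dimension and up to powers of $\log d$. For unions of $p$ half-spaces of measure at most $1/2$, the worst-case error is $\min\{1,\sqrt{\log p/d}+\log^2p/d\}$. Thus a fixed accuracy requires order $(\log p)^{2+o(1)}$, and no bound based on the moments alone does better. For sets described by $s$ inequalities of degree $k$, with a fixed tolerance in the inequalities, the required order is $(\log s)^{k+1+o(1)}$.

**Keywords:** Gaussian measure; unions of semi-algebraic sets; moment problem; semidefinite programming; chaining

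**MSC:** 44A60 28A75 60G15 90C22

## 1. Introduction

Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$ and let $\Omega=\bigcup_{i=1}^p\Omega_i$ be a union of basic semi-algebraic sets. Extending [11, 17], Lasserre and Emin [18] construct semidefinite programs $\mathbf Q_d$ whose values $\rho_d$ decrease to $\mu(\Omega)$. Their motivation is to avoid the $2^p$ intersections of the inclusion-exclusion formula, and $\mathbf Q_d$ has only $p\binom{n+2d}{n}$ variables. However, if $d$ had to grow like a power of $p$, the exponential cost would return in high dimension. So we ask: *how does the order needed for a given accuracy depend on the number of sets?*

The convergence rates of Korda and Henrion [16] and Schlosser et al. [21] concern one fixed compact basic set, and do not address this question. The closest results concern an easier problem, with no semidefinite certificate: how many moments determine $\mu(\Omega)$ up to $\varepsilon$? For one polynomial inequality a nearly optimal answer is given in [23]. For $p$ half-spaces, bounds polynomial in $p$ appear in Diakonikolas et al. [9]. The best published bound that we know is $\tilde O(p^3)$ for fixed $\varepsilon$, due to Klivans et al. [15]. Moment-matching lower bounds of order $\log p$ appear in [8], and degree $O(\log p)$ suffices to approximate $1_\Omega$ in $L^2(\mu)$ [14]. Polylogarithmic bounds are known for unions of subcubes of the Boolean cube [2], and for specially designed pseudorandom generators for polytopes [20].

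### Contribution

All our bounds are independent of $n$.

- For unions of $p$ half-spaces with $\mu(\Omega)\le1/2$, the worst-case value of $\rho_d-\mu(\Omega)$ is
$$\min\Big\{1,\ \sqrt{\frac{\log p}{d}}+\frac{\log^2p}{d}\Big\},$$
up to powers of $\log d$ (Theorems 3.1 and 4.2). So certified bounds need the square of the degree that suffices for $L^2$ approximation.

- The number of moments that determine the Gaussian measure of every polyhedron with $p$ facets, up to a small fixed error, is $(\log p)^{2+o(1)}$. By duality [13], this is also the sandwiching degree studied in [15].

- For a set described by $s$ inequalities of degree at most $k$, order $\tilde O_k(\delta^{-2}\log^{k+1}s)$ suffices if a tolerance $\delta$ is allowed in the normalized inequalities. The exponent $k+1$ is optimal (Theorems 3.5 and 4.3).

**Remark 1.1.** The Stokes constraints of [18] can only decrease $\rho_d$, so our upper bounds hold with them too. They involve the product of all the defining polynomials, and so none is present when $2d\le p$. In that range our lower bounds also apply to the Stokes hierarchy.

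Several ingredients are borrowed: exponential weights for spectral multipliers [7], partitions of the sphere by random caps [1], chaining [22], induction on formulas in the style of Khrapchenko [12], and Gaussian measures on lattices [19]. The main new step is a chaining argument that is valid for the feasible solutions of $\mathbf Q_d$.

## 2. Notation, definitions and preliminary results

### 2.1. Notation and definitions

Let $\mathbb R[x]_d$ be the space of polynomials of degree at most $d$. We write $\varphi$ for the density of $\mu$, $\|\cdot\|_q$ for the norm of $L^q(\mu)$, and $\Phi$ for the standard normal distribution function. The random vectors $Y,Z$ are independent with law $\mu$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Let $\Pi_j$ be the orthogonal projection onto the Hermite polynomials of degree $j$. The operator $N=\sum_jj\Pi_j$ satisfies $\int(Nu)v\,d\mu=\int\nabla u\cdot\nabla v\,d\mu$.

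Let $\mathcal N_d$ be the set of probability measures with the same moments as $\mu$ up to order $2d$. A linear functional $L$ on $\mathbb R[x]_{2d}$, or a measure, is *dominated* if
$$0\le L(u^2)\le\|u\|_2^2\qquad\forall u\in\mathbb R[x]_d.$$
In that case $\|u\|_L:=L(u^2)^{1/2}$ is a seminorm. The restriction of a dominated measure to a Borel set is dominated.

### 2.2. The semidefinite relaxations

A *formula of size $s$* is built from $s$ sets $\{g\ge0\}$, counted with repetition, by unions and intersections. Each $g$ is a nonconstant polynomial. We attach a cone of functionals to each formula, in the spirit of [10].

- The cone of $\{g\ge0\}$ is defined by $L(u^2)\ge0$ for $\deg u\le d$, and $L(gu^2)\ge0$ for $\deg u\le d-\lceil\deg g/2\rceil$.
- The cone of an intersection is the intersection of the cones.
- The cone of a union is the sum of the cones.

For a set $\Omega$ given by a formula, consider the semidefinite program
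$$\mathbf Q_d:\qquad\rho_d=\sup\{L(1):\ L\text{ is dominated and lies in the cone of }\Omega\}.$$
For $\Omega=\bigcup_i\bigcap_j\{g_{ij}\ge0\}$ this is exactly the program of [18], with objective $f=1$. By induction, the cone contains every measure on $\Omega$ with finite moments up to order $2d$. Hence
$$\rho_d\ge\nu(\Omega)\qquad\forall\nu\in\mathcal N_d.\tag{2.1}$$

### 2.3. Known inequalities

We use the following results. The first three can be found in [3].

**(A)** *Hypercontractivity.* $\|u\|_q\le(q-1)^{j/2}\|u\|_2$ for $u\in\mathbb R[x]_j$ and $q\ge2$.

**(B)** *Isoperimetry.* If $h$ is $\sigma$-Lipschitz and $\mu(h\le a)\ge\Phi(b)$, then $\mu(h\le a+\sigma t)\ge\Phi(b+t)$ for $t\ge0$.

**(C)** *Ehrhard and Prékopa.* If $K$ is convex, then $y\mapsto\Phi^{-1}(\mu(K-y))$ is concave. If $V$ is concave, then $t\mapsto\mu(V\ge t)$ is log-concave.

**(D)** *Nazarov* (see [4]). If $a_1,\dots,a_p$ are unit vectors, increasing every $b_i$ by $t\ge0$ increases $\mu(\langle a_i,x\rangle\le b_i\ \forall i)$ by at most $(2+\sqrt{2\log p})\,t$.

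**(E)** *Crouzeix and Palencia* [6]. If $A$ is an operator on a finite-dimensional complex Hilbert space and $\chi$ is entire, then $\|\chi(A)\|\le(1+\sqrt2)\sup_{\|u\|=1}|\chi(\langle Au,u\rangle)|$.

## 3. Main results

### The context

In §§3.1–3.4 we consider
$$g_i(x)=\langle a_i,x\rangle-b_i,\quad |a_i|=1,\qquad F=\max_{i\le p}g_i,\qquad\Omega=\bigcup_{i=1}^p\{g_i\ge0\}.$$

**Theorem 3.1.** *Let $p,d\ge2$. Then:*

*(i) The value of $\mathbf Q_d$ satisfies*
$$0\le\rho_d-\mu(\Omega)\le C(\log d)^7\min\Big\{\frac{\log p}{\sqrt d},\ \sqrt{\frac{\log p}d}+\frac{\log^2p}{d\,(1-\mu(\Omega))}\Big\}.$$

*(ii) Every $\nu\in\mathcal N_d$ satisfies $|\nu(\Omega)-\mu(\Omega)|\le C(\log d)^7\log p/\sqrt d$.*

The idea is to build a polynomial that is concentrated off $\Omega$ and is negligible for every feasible $L$. Treating the half-spaces one at a time would require a distance $\log p/\sqrt d$ from $\Omega$, and would give order $\log^3p$. Instead we treat nearly parallel half-spaces together, at all angular scales.

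Put $\ell=\lceil\log_2d\rceil$ and $\lambda=\log(pd)$. We assume that $d$ exceeds an absolute constant and that $\lambda\le\sqrt d$, since otherwise the theorem is trivial. Define
$$\beta=\frac{\sqrt{d/32}}{\ell},\qquad B=4\sqrt\lambda,\qquad\sigma=\frac{64\,\ell\sqrt\lambda}{\beta},\qquad\delta=\frac{16\,\ell^3}{\beta}+\frac{512\,\lambda^{3/2}}{d}.$$

Let $F_t(y)$ be the median of $F(y+tZ)$. Since $F(y+tZ)\ge g_i(y)+t\langle a_i,Z\rangle$ and $F$ is convex,
$$F\le F_t\le(1-t/t')F+(t/t')F_{t'}\le F_{t'}\qquad(0<t\le t').\tag{3.1}$$
The set on which our polynomial will be concentrated is
$$G=\{y:F_\sigma(y)\le-\delta\}.$$

### 3.1. A polynomial smoothing operator

Let $D=d/32$, $\chi(z)=\exp(-(z/D)^\ell)$ and $S=\sum_{j\le d/8}\chi(j)\Pi_j$. For a dominated measure $\psi$, of mass $|\psi|$, define a polynomial $S\psi$ of degree at most $d/8$ by
$$\int f\,S\psi\,d\mu=\int Sf\,d\psi\qquad\forall f\in L^2(\mu).$$
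As $S1=1$ and $\|S\|\le1$, the Cauchy–Schwarz inequality gives
$$\int S\psi\,d\mu=|\psi|,\qquad\|S\psi\|_2^2\le|\psi|.\tag{3.2}$$
Let $m$ be the largest even integer not exceeding $d$, and let $P(t)=(1+t/m)^m$.

**Lemma 3.2.** *Let $\alpha$ be affine with $|\nabla\alpha|\le\beta$ and $|\alpha(0)|\le d/4$, and let $0\le r\le d/4$. If $\psi$ is dominated and concentrated on $\{\alpha\le-r\}$, then*
$$\int P(\alpha)(S\psi)^2d\mu\le81e^{-r}|\psi|.$$

*Proof.* Put $\xi=\nabla\alpha/2$. Let $u$ be a complex polynomial such that $v=e^{\alpha/2}u$ has $\|v\|_2=1$, and put $a=\|\nabla v\|_2$. Then
$$z:=\int(Nu)\bar u\,e^\alpha d\mu=\int(\nabla v-\xi v)\cdot(\nabla\bar v+\xi\bar v)\,d\mu=a^2-|\xi|^2+2i\theta,$$
with $\theta$ real and $|\theta|\le a|\xi|$. In particular $|z|\le a^2+|\xi|^2$.

If $|z|\le D$, then $|\chi(z)|\le e$. Otherwise $a^2\ge3D/4$, so $|\arg z|\le2|\xi|/a\le\pi/(2\ell)$ and $|\chi(z)|\le1$. Apply (E) to $N$, acting on the polynomials of any fixed maximal degree with the inner product of $L^2(e^\alpha\mu)$. For every polynomial $u$ we get
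$$\|e^{\alpha/2}\chi(N)u\|_2\le7\|e^{\alpha/2}u\|_2.$$

By Hölder's inequality and (A), $\|e^{\pm\langle\xi,x\rangle}u\|_2\le e^{2|\xi|^2}3^{j/2}\|u\|_2$ for $u\in\mathbb R[x]_j$. Therefore, in operator norm on $L^2(\mu)$ and for all choices of signs,
$$\|e^{\alpha/2}\Pi_je^{-\alpha/2}\|\le e^{\beta^2}3^j,\qquad\|e^{\pm\alpha/2}Se^{\pm\alpha/2}\|\le e^{|\alpha(0)|+\beta^2}3^{d/8}.\tag{3.3}$$
For $j>d/8$ we have $\chi(j)\le e^{-8dj}$, so the terms of $\chi(N)$ omitted from $S$ contribute at most $1$. Since $e^{\alpha/2}\mathbb R[x]$ is dense in $L^2(\mu)$, we obtain $\|e^{\alpha/2}Se^{-\alpha/2}\|\le8$.

Let $w_+=P(\alpha)^{1/2}$ and $w_-=P(-\alpha-r)^{1/2}$. For every real $t$,
$$P(t)^{1/2}\le e^{t/2}+e^{-m-t/2}.$$
Replacing $w_\pm$ by these majorants can only increase $\|w_+Sw_-\|$, and produces four terms. The first has norm at most $8e^{-r/2}$. By (3.3), each of the others has norm at most
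$$e^{-r/2}\,e^{-m+r+|\alpha(0)|+\beta^2}3^{d/8}\le e^{-r/2}e^{-d/4}.$$
Hence $\|w_-Sw_+\|=\|w_+Sw_-\|\le9e^{-r/2}$.

Finally let $f=w_+S\psi$. We have $w_-\ge1$ $\psi$-almost everywhere, and $(w_-S(w_+f))^2$ is the square of a polynomial of degree at most $d$. So
$$\|f\|_2^2=\int S(w_+f)\,d\psi\le|\psi|^{1/2}\|w_-S(w_+f)\|_2\le9e^{-r/2}|\psi|^{1/2}\|f\|_2.\qquad\square$$

### 3.2. Clustering the half-spaces

Let $J$ be the largest integer with $2^J\beta B\le d/8$. Then $1\le J\le\ell$. Put $\theta_j=2^j\beta/(4\ell)$, and for $I\subset\{1,\dots,p\}$ put $g_I=\max_{i\in I}g_i$.

**Lemma 3.3.** *Let $\psi$ be a measure on $G$ with $|\psi|\le1$. There are partitions $\mathcal C_1,\dots,\mathcal C_J$ of $\{1,\dots,p\}$, each refining the previous one, such that $|a_i-a_{i'}|\le2^{-j}$ whenever $i,i'$ lie in the same class of $\mathcal C_j$, and*
$$\sum_{j=1}^J\sum_{I\in\mathcal C_j}\int e^{\theta_jg_I}d\psi\le d^{-5\ell}.$$

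*Proof.* Let $\tau_j=2^{j+3}\sqrt\lambda\le d$ and $M_j=\lfloor d^2e^{\tau_j^2/2}\rfloor$. Draw independent vectors $Z_{j,k}$ with law $\mu$, for $j\le J$ and $k\le M_j$. The $j$-th *label* of $i$ is the least $k$ with $\langle a_i,Z_{j,k}\rangle\ge\tau_j$. Let $\mathcal C_j$ be the partition according to the first $j$ labels.

Since $1-\Phi(\tau_j)\ge e^{-\tau_j^2/2}/(4\tau_j)$, a given label fails to exist with probability at most $e^{-d/8}\le1/(pd)$.

Suppose that $|a_i-a_{i'}|>2^{-j}$. Then $v=(a_i+a_{i'})/2$ satisfies $|v|^2\le1-4^{-j-1}$, and so
$$\mathbb P(\langle v,Z\rangle\ge\tau_j)\le e^{-\tau_j^2/2-8\lambda}.$$
Thus $i$ and $i'$ have the same $j$-th label with probability at most $d^2e^{-8\lambda}$. By the union bound, there is an event $\mathcal E$ of probability at least $1/2$ on which all labels exist and the diameter condition holds.

Fix $y\in G$ and $j$, and put $T^2=\sum_{l\le j}\tau_l^2$. A class of $\mathcal C_j$ is determined by its labels $k_1,\dots,k_j$, and its members satisfy $\langle a_i,\sum_l\tau_lZ_{l,k_l}\rangle\ge T^2$. Hence, on $\mathcal E$,
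$$\sum_{I\in\mathcal C_j}e^{\theta_jg_I(y)}\le e^{-T^2}\sum_{k_1,\dots,k_j}\exp\Big(\theta_jF\Big(y+\theta_j^{-1}\sum_{l\le j}\tau_lZ_{l,k_l}\Big)\Big).\tag{3.4}$$
Each exponent in the last sum has the law of $\theta_jF(y+TZ/\theta_j)$, a $T$-Lipschitz function of $Z$. As $T/\theta_j\le2\tau_j/\theta_j=\sigma$, its median is at most $-\theta_j\delta\le-8\ell^2$ by (3.1). By (B), its exponential has mean at most $2e^{T^2/2-8\ell^2}$.

The sum has at most $d^{2\ell}e^{T^2/2}$ terms. Since $e^\ell\ge d$, the right-hand side of (3.4) has mean at most $2d^{-6\ell}$. Integrate with respect to $\psi$, sum over $j$ and condition on $\mathcal E$. Some outcome gives a total of at most $4\ell d^{-6\ell}\le d^{-5\ell}$. $\square$

### 3.3. A separation inequality

**Proposition 3.4.** *If $L$ is feasible for $\mathbf Q_d$ and $\psi$ is a dominated measure, then $L(1)+\psi(G)\le1+3/d$.*

*Proof.* Write $L=\sum_iL_i$, with $L_i$ in the cone of $\{g_i\ge0\}$. Every partial sum of the $L_i$ is dominated.

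*Step 1: truncation.* For $q=\lceil\lambda\rceil$ and a unit vector $a$,
$$B^{-2q}\int\langle a,x\rangle^{2q}d\mu\le(q/B^2)^q\le e^{-2\lambda}.$$
If $b_i>B$, then $(g_i+b_i)^{2q}-B^{2q}$ is a polynomial in $g_i$ with nonnegative coefficients, so $L_i(1)\le e^{-2\lambda}$. Delete these indices, keeping all parameters unchanged. This can only enlarge $G$.

Next delete from $G$ the points where $|\langle v,y\rangle|>B|v|$ for some $v$ of the form $a_i$ or $a_i-a_{i'}$. By Markov's inequality their $\psi$-measure is at most $p^2e^{-2\lambda}$.

The total loss is at most $1/d$. Restrict $\psi$ to what remains of $G$. It now suffices to prove $L(1)+|\psi|\le1+2/d$, which is trivial if no index or no point remains. On $G$ we have $-2B\le g_i\le-\delta$ for every $i$.

Let $h=S\psi$. We shall show that
$$L(h^2)\le d^{-2}.\tag{3.5}$$

*Step 2: a chain of affine functions.* Take the partitions of Lemma 3.3. For each class $I$ choose a vector $a_I\in\{a_i:i\in I\}$. Fix $i$, let $I_j\in\mathcal C_j$ be its class, and put
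$$v_j=2^{j-1}\beta\,(a_{I_j}-a_{I_{j-1}}),\qquad a_{I_0}:=0.$$
Then $|v_j|\le\beta$. For $y\in G$ define the integers
$$n_j(y)=\lceil\langle v_j,y\rangle-\theta_jg_{I_j}(y)\rceil,\qquad r_j(y)=\lfloor-\theta_jg_{I_j}(y)\rfloor.$$
The choice of $J$ gives $|n_j|\le d/4$ and $0\le r_j\le d/4$.

Let $\mathcal U_j$ be the partition of $G$ according to the values of $(n_l,r_l)_{l\le j}$, with $\mathcal U_0=\{G\}$. Each cell of $\mathcal U_{j-1}$ splits into at most $d^2$ cells of $\mathcal U_j$. To a cell $U\in\mathcal U_j$ attach the affine function $\alpha_j(x)=\langle v_j,x\rangle-n_j$, where $n_j$ takes its constant value on $U$. On $U$,
$$\theta_jg_i-1\le\alpha_j\le-r_j\le\theta_jg_{I_j}+1.\tag{3.6}$$
The essential point is that $\mathcal U_j$, $\alpha_j$ and $r_j$ depend on $i$ only through $I_j$.

Along each nested sequence of cells, define $R_0=\beta g_i/2$ and $R_j=2R_{j-1}-\alpha_j$. Then
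$$R_J=2^J\Big(\frac\beta2g_i-\sum_{j\le J}2^{-j}\alpha_j\Big),\qquad\nabla R_J=2^{J-1}\beta\,(a_i-a_{I_J}),$$
so $|\nabla R_J|\le\beta/2$. By (3.6) and $\sum_j2^{-j}\theta_j\le\beta/4$, on the corresponding cell of $\mathcal U_J$ we have
$$-d/8\le2^{J-1}\beta g_i\le R_J\le2^J(\beta g_i/4+1)\le-2^J\beta\delta/8\le-(\lambda+4\ell^3).\tag{3.7}$$
The last inequality uses $J\ge1$ and $2^J\beta>d/(64\sqrt\lambda)$. It follows that $|R_J(0)|\le d/8+\beta B/2\le d/4$.

*Step 3: the recursion.* Let $h_U=S(\psi|_U)$, and put
$$A_j(i)=\sum_{U\in\mathcal U_j}L_i\big(P(\alpha_j)h_U^2\big),\qquad E_j(i)=\sum_{U\in\mathcal U_j}L_i\big(P(R_j)h_U^2\big).$$
All the squares below are squares of polynomials of degree at most $m/2+d/8<d$.

Since $P(R_0)-1$ is a polynomial in $g_i$ with nonnegative coefficients, $L_i(h^2)\le E_0(i)$.

The binary form $(a^m+b^m)/2-((a+b)/2)^m$ is nonnegative, hence a sum of squares. As $R_{j-1}=(\alpha_j+R_j)/2$, the polynomial $P(\alpha_j)+P(R_j)-P(R_{j-1})$ is a sum of squares too. Split each $h_U$, $U\in\mathcal U_{j-1}$, into its at most $d^2$ parts, and apply Cauchy–Schwarz. This gives
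$$E_{j-1}(i)\le d^2\big(A_j(i)+E_j(i)\big).$$
Therefore
$$L(h^2)\le d^{2\ell}\Big(\sum_j\sum_iA_j(i)+\sum_iE_J(i)\Big).$$

For $I\in\mathcal C_j$, the squares occurring in $A_j(i)$ are the same for all $i\in I$, and $\sum_{i\in I}L_i$ is dominated. By Lemma 3.2 and (3.6),
$$\sum_{i\in I}A_j(i)\le\sum_{U\in\mathcal U_j}\int P(\alpha_j)h_U^2\,d\mu\le81e\int e^{\theta_jg_I}d\psi.$$
By Lemma 3.2 and (3.7), $E_J(i)\le81e^{-\lambda-4\ell^3}$. With Lemma 3.3 we conclude that
$$L(h^2)\le d^{2\ell}\big(81e\,d^{-5\ell}+81e^{-4\ell^3}\big)\le d^{-2}.$$

*Step 4: conclusion.* The functional $L'(u)=\int u\,d\mu-L(u)$ is dominated. By (3.2), (3.5) and Cauchy–Schwarz,
$$|\psi|=L(h)+L'(h)\le\frac1d+\sqrt{(1-L(1))\,|\psi|}\le\frac1d+\frac{1-L(1)+|\psi|}2.$$
This is $L(1)+|\psi|\le1+2/d$. $\square$

### 3.4. Proof of Theorem 3.1

Let $H(t)=\mu(F\le t)$ and $w=H(0)=1-\mu(\Omega)$. By (D), $H$ is $C\sqrt\lambda$-Lipschitz. Put $b=\sqrt{2\log d}$, so that $\Phi(-b)\le1/d$, and let
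$$\eta_1=\delta\sqrt\lambda+\sigma^2\lambda,\qquad\eta_2=\sigma\sqrt{\ell\lambda},\qquad\eta=\eta_1+\eta_2.$$
Since $\lambda\le\sqrt d$ and $\lambda\le C\ell\log p$,
$$\frac1d\le\eta_1\le C\ell^6\Big(\sqrt{\frac{\log p}d}+\frac{\log^2p}d\Big),\qquad\eta_2^2\le C\ell^7\frac{\log^2p}d,\qquad\eta\le C\ell^5\frac{\log p}{\sqrt d}.\tag{3.8}$$

For $\varsigma\in\{\sigma,2\sigma\}$ and every $t$,
$$|\mathbb P(F(Y+\varsigma Z)\le t)-H(t)|\le C\eta_1.\tag{3.9}$$
Indeed, adding $\varsigma Z$ amounts to dividing the thresholds $b_i+t$ by $\sqrt{1+\varsigma^2}$. Clipping both families of thresholds to $[-B,B]$ changes each probability by at most $1/d$. The clipped thresholds differ by at most $B\varsigma^2$, and (D) applies.

*(i)* Proposition 3.4 with $\psi=\mu$ gives
$$\rho_d-\mu(\Omega)\le w-\mu(G)+3/d.$$
To estimate $\mu(G)$, let
$$V(y)=\Phi^{-1}\big(\mathbb P(F(y+\sigma Z)\le-\delta)\big),\qquad M(t)=\mu(V\ge t).$$
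Then $\mu(G)=M(0)\le w$. If $V(y)<1$, then (B) gives $\mathbb P(F(y+\sigma Z)\le-\delta-(1+b)\sigma)\le1/d$. So by (3.9), for some absolute constant $C_1$,
$$M(0)\ge M(1)\ge w-C_1\eta.$$
Hence $\rho_d-\mu(\Omega)\le C\eta$, which is the first bound.

For the second bound, suppose first that $C_1\eta\le w/2$. By (C), $M$ is log-concave. Thus $M(t)\le M(0)e^{-\kappa t}$ for all $t$, for some $\kappa$ with
$$0\le\kappa\le\log\frac{M(0)}{M(1)}\le\frac{2C_1\eta}w.$$
Integrating against the standard normal law and using (3.9),
$$M(0)\,e^{\kappa^2/2}\ge\int M\,d\Phi=\int\Phi(V)\,d\mu=\mathbb P(F(Y+\sigma Z)\le-\delta)\ge w-C\eta_1.$$
So $w-M(0)\le C(\eta_1+\eta^2/w)$. This inequality is trivially true when $C_1\eta>w/2$.

If $\eta_1\le w$, it gives $w-M(0)\le C(\eta_1+\eta_2^2/w)$. If $\eta_1>w$, the latter is obvious. Now (3.8) gives the second bound.

*(ii)* The bound $\nu(\Omega)\le\mu(\Omega)+C\eta$ follows from (2.1) and the proof of (i). It remains to bound $\nu(F\le0)$ from above.

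Apply Proposition 3.4 to the functions $g_i-t-\delta$, with $\psi=\nu$ and with $L$ the restriction of $\mu$ to $\{F\ge t+\delta\}$. This gives
$$\nu(F_\sigma\le t)\le H(t)+C\eta\qquad\forall t.\tag{3.10}$$

Let $X$ have law $\nu$ and be independent of $Z$. The law of $(X+2\sigma Z)/\sqrt{1+4\sigma^2}$ belongs to $\mathcal N_d$. So the one-sided bound already proved, together with (3.9), gives
$$\mathbb P(F(X+2\sigma Z)\le t-2b\sigma)\ge H(t)-C\eta.$$
If $F_{2\sigma}(x)>t$, then $\mathbb P(F(x+2\sigma Z)\le t-2b\sigma)\le1/d$ by (B). Hence $\nu(F_{2\sigma}\le t)\ge H(t)-C\eta$. As $F_\sigma\le F_{2\sigma}$, subtraction from (3.10) yields
$$\nu(F_\sigma\le t<F_{2\sigma})\le C\eta\qquad\forall t.\tag{3.11}$$

Now let $F(x)\le0$. Then $F_{2\sigma}(x)\ge2F_\sigma(x)$ by (3.1), and $F_\sigma(x)\le B\sigma\le2^\ell\sigma$. So either $F_\sigma(x)\le\sigma$, or $F_\sigma(x)\le2^j\sigma<F_{2\sigma}(x)$ for some $1\le j\le\ell$. By (3.10) and (3.11),
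$$\nu(F\le0)\le H(0)+C\ell\eta.\qquad\square$$

### 3.5. General semi-algebraic sets

For general sets, a logarithmic dependence on $p$ requires some tolerance. Indeed, let $\Omega\subset\mathbb R$ consist of the $d+1$ Gauss–Hermite nodes. Then $\mu(\Omega)=0$, while $\rho_d=1$ by (2.1).

Let $\Omega$ be given by a formula of size $s$, whose polynomials have degree at most $k$ and are *normalized* by $\int|\nabla g|^2d\mu=1$. Let $\Omega^t$ be obtained by replacing each condition $g\ge0$ by $g\ge-t$. The parameters of §§3.1–3.4 are no longer in force.

**Theorem 3.5.** *Let $q=\lceil\log(6sd)\rceil$ and suppose that $d\ge64kq$. Then*
$$\mu(\Omega)\le\rho_d\le\mu(\Omega^\delta)+\frac1d,\qquad\delta:=32\sqrt{\frac{2^k\,k\,q^{k+1}}d}.$$

*Proof.* Put $\sigma^2=64kq/d$, $X=\sqrt{1-\sigma^2}\,Y+\sigma Z$, $D=\lfloor d/2\rfloor$ and $\Pi=\sum_{j\le D}\Pi_j$. Let $Tf=\Pi\,\mathbb E[f(Y)\,|\,X]$, so that $T1=1$ and $\|T\|\le1$.

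We claim that, for every subformula $\Theta$ of size $s'$, every dominated $L$ in its cone, and every indicator $f$ of a set disjoint from $\Theta^\delta$,
$$\|Tf\|_L\le2s'e^{-q}.\tag{3.12}$$
This proves the theorem, because with $f=1-1_{\Omega^\delta}$ it gives
$$L(1)^{1/2}\le\|T(1-f)\|_2+\|Tf\|_L\le\mu(\Omega^\delta)^{1/2}+\frac1{3d}.$$

We argue by induction. For a union, $L=\sum L_i$ and $\|Tf\|_L^2=\sum\|Tf\|_{L_i}^2$. For an intersection $\bigcap\Theta_i$, write $f=\sum f_i$ with $f_i$ an indicator vanishing on $\Theta_i^\delta$, and use the triangle inequality. It remains to treat $\Theta=\{g\ge0\}$.

Let $\Delta=g(X)-g(Y)$. Then
$$\|\Delta\|_2^2=2\sum_j\big(1-(1-\sigma^2)^{j/2}\big)\|\Pi_jg\|_2^2\le2\sigma^2.$$
Since $\delta=4(2q)^{k/2}\sigma$, (A) gives $\|\Delta^j\|_2\le(\delta/e)^j$ for $j\le q$. For $t\ge0$ define
$$W_t=f(Y)e^{tg(Y)}\sum_{j<q}\frac{(t\Delta)^j}{j!},\qquad R_t=f(Y)e^{tg(Y)}\frac{t^{q-1}\Delta^q}{(q-1)!}.$$
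Then $\partial_tW_t=g(X)W_t-R_t$. As $g\le-\delta$ wherever $f\ne0$,
$$\int_0^\infty\|R_t\|_2\,dt\le e^{-q},\qquad\int_0^\infty\|W_t\|_2\,dt\le\frac2\delta.\tag{3.13}$$
Put $v_t=\mathbb E[W_t\,|\,X]$ and $u_t=\Pi v_t$. Then $u_0=Tf$, and $u_t\to0$ as $t\to\infty$.

We next bound the high-degree part of $v_t$. Let $h=\Pi_jh$. By the Hermite addition formula, the component of $h(X)$ of Hermite bidegree $(j-l,l)$ in $(Y,Z)$ has squared norm $\binom jl(1-\sigma^2)^{j-l}\sigma^{2l}\|h\|_2^2$. If $j>D-k$, then $j\ge d/4$, and the binomial weights with $l\le kq$ sum to at most
$$2^{kq}(1-\sigma^2/2)^j\le e^{-6kq}.$$
Components of distinct bidegrees are orthogonal, and $W_t$ is a polynomial of degree at most $kq$ in $Z$. By duality,
$$\Big\|\sum_{j>D-k}\Pi_jv_t\Big\|_2\le e^{-3kq}\|W_t\|_2.\tag{3.14}$$

The commutator $\Pi g-g\Pi$ annihilates all Hermite degrees outside $(D-k,D+k]$. It is unchanged when $g$ is replaced by $g_0=g-\int g\,d\mu$, and $\|g_0\|_2\le1$. For $u\in\mathbb R[x]_d$, (A) gives
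$$\|g_0u\|_2\le\|g_0\|_{2d+2}\|u\|_{2+2/d}\le e\,d^k\|u\|_2.$$
Consider the polynomial
$$\varepsilon_t:=\partial_tu_t-gu_t=(\Pi g-g\Pi)v_t-\Pi\,\mathbb E[R_t\,|\,X]\in\mathbb R[x]_d.$$
By (3.13), (3.14) and $\delta\ge d^{-1/2}$,
$$\int_0^\infty\|\varepsilon_t\|_2\,dt\le4e\,d^ke^{-3kq}/\delta+e^{-q}\le2e^{-q}.$$
Finally $L(gu_t^2)\ge0$, so $\partial_t\|u_t\|_L^2\ge-2\|u_t\|_L\|\varepsilon_t\|_2$. Integration gives $\|u_0\|_L\le2e^{-q}$, which is (3.12). $\square$

**Remark 3.6.** The tolerance disappears on average over the thresholds. Applying the theorem to the sets $\Omega^t$ gives
$$\int_0^1\big(\rho_d(\Omega^t)-\mu(\Omega^t)\big)\,dt\le\delta+1/d.$$

**Remark 3.7.** Up to a null set, the complement of $\Omega$ is given by a formula of the same size. So one also gets a lower bound on $\mu(\Omega)$ which is at least $\mu(\Omega^{-\delta})-1/d$. There is no need to expand the complement into exponentially many basic sets.

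## 4. Worst-case examples and discussion

By (2.1), it suffices to construct measures in $\mathcal N_d$. The examples therefore limit every bound that uses only the moments of $\mu$ up to order $2d$.

### 4.1. Measures with Gaussian moments and atoms on a lattice

**Lemma 4.1.** *There is $c_0>0$ such that, for $1\le n\le d$, some lattice $\Lambda\subset\mathbb R^n$ of covolume $v=(c_0\sqrt{n/d})^n$ has the following property. For every $u\in\mathbb R^n$, the measure*
$$\nu_u=v\sum_{x\in\Lambda+u}\varphi(x)\,\delta_x$$
*satisfies $(1-e^{-d})\nu_u\le\nu$ for some $\nu\in\mathcal N_d$.*

*Proof.* By the Minkowski–Hlawka theorem [5], some lattice of covolume $1$ has no nonzero vector shorter than $c\sqrt n$. By scaling we may choose $\Lambda$, of the stated covolume, so that the nonzero vectors of $\Lambda^*=\{\xi:\langle\xi,\Lambda\rangle\subset2\pi\mathbb Z\}$ have length at least $6\sqrt d$.

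Let $h\in\mathbb R[x]_{2d}$. Hölder's inequality and (A) give $\|h\|_2\le9^d\|h\|_1$. Expanding $e^{i\langle\xi,x\rangle}$ in Hermite polynomials,
$$\Big|\int h\,e^{i\langle\xi,x\rangle}d\mu\Big|\le\|h\|_2\Big(e^{-|\xi|^2}\sum_{j\le2d}\frac{|\xi|^{2j}}{j!}\Big)^{1/2}\le18^de^{-|\xi|^2/4}\|h\|_1.$$
At most $(2j+3)^n$ points of $\Lambda^*$ have length below $6(j+1)\sqrt d$. So Poisson summation gives
$$\Big|\int h\,d\nu_u-\int h\,d\mu\Big|\le\sum_{j\ge1}\big(18(2j+3)e^{-9j^2}\big)^d\|h\|_1\le e^{-d}\|h\|_1.$$
Hence $\mu-(1-e^{-d})\nu_u$ is strictly positive on the nonzero nonnegative polynomials of degree at most $2d$. Such a functional is interior to the closure of the convex cone generated by the point evaluations, so it belongs to that cone. Add a representing measure to $(1-e^{-d})\nu_u$ to obtain $\nu$. $\square$

Note that $\nu_u$ has mass at most $2$. Also, its average over $u$ in a fundamental domain is $\mu$. So for any Borel set $K$ we may choose $u$ with $\nu_u(K)\ge\mu(K)$.

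### 4.2. Unions of half-spaces

**Theorem 4.2.** *For all $p,d\ge2$ there are, in some dimension, a union $\Omega$ of at most $p$ half-spaces with $\mu(\Omega)\le1/2$, and a measure $\nu\in\mathcal N_d$, such that*
$$\nu(\Omega)-\mu(\Omega)\ge c\min\Big\{1,\ \sqrt{\frac{\log p}d}+\frac{\log^2p}{d\log^2d}\Big\}.$$

*Proof.* As $\mathcal N_d$ decreases with $d$, we may assume that $d$ is large. It suffices to obtain each of the two terms separately.

Both examples use the following amplification. Suppose that $\mu(A)\le a\le1/4$ and $\nu(A)\ge(1+\varepsilon)a$, with $\varepsilon\le1$. Take an integer $T$ with $1/8\le Ta\le1/2$. Let $\Omega$ be the union of $T$ copies of $A$, in disjoint blocks of variables. Then $\mu(\Omega)\le1/2$, $\nu^{\otimes T}\in\mathcal N_d$, and
$$\nu^{\otimes T}(\Omega)-\mu(\Omega)\ge(1-a)^T-(1-a-\varepsilon a)^T\ge\varepsilon aT(1-2a)^T\ge\varepsilon/32.$$

*The first term.* Take $n=1$ and $A=[R,\infty)$ with $\mu(A)=a=1/(8p)$. Then $R\ge1$ and $R\ge c\sqrt{\log p}$. Choose $u=R$. Since $\varphi$ is convex on $A$, the trapezoidal rule gives
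$$\nu_u(A)\ge a+v\varphi(R)/2\ge(1+vR/2)\,a.$$
As $v=c_0/\sqrt d$, we may take $\varepsilon=\min\{1,vR/4\}$ and $T=p$.

*The second term.* Let $6\log d\le n\le\sqrt d$, $R=\sqrt{2n}$ and $b=\mu(|x|\ge R)$. Then $e^{-Cn}\le b\le1/4$. The density of $|Z|^2$ has logarithmic derivative at most $-1/4$ beyond $2n$, so
$$\mu(|x|^2\ge R^2+t)\le e^{-t/4}\,b\qquad(t\ge0).\tag{4.1}$$
Let $X$ be the set of points of $\Lambda+u$ with $R^2\le|x|^2\le R^2+8\log d$. By (4.1) we can choose $u$ with $\nu_u(X)\ge(1-d^{-2})b$.

Let $\varphi_R$ be the value of $\varphi$ on the sphere of radius $R$. Each point of $X$ has $\nu_u$-mass at least $v\varphi_Rd^{-4}$. Hence
$$\#X\le\frac{d^4\,\nu_u(X)}{v\,\varphi_R}\le d^{Cn}.$$
Define
$$A=\bigcup_{x\in X}\{y:\langle y,x/|x|\rangle\ge R\}\supset X.$$

Let $r=c_1n/\sqrt d$. A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/n})^n$. Fix $c_1\le1$ so small that this is at most $e^{-n}v\le d^{-6}v$.

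Inside $\{|y|^2\le R^2+r^2\}$, the half-space attached to $x$ lies in the ball of radius $r$ centered at $Rx/|x|$. Moreover $\varphi\le\varphi_R$ on that half-space. With (4.1) we get
$$\mu(A)\le e^{-r^2/4}b+d^{-2}\nu_u(X)\le(1-r^2/8+3d^{-2})\,\nu_u(X).$$
Since $r^2\ge c_1^2/d$, the measure $\nu$ of Lemma 4.1 satisfies $\nu(A)\ge(1+r^2/10)\mu(A)$ and $\nu(A)\ge b/2$.

Amplify with $a=\max\{\mu(A),b/4\}\le b$ and $\varepsilon=r^2/10$. The resulting set is a union of at most $d^{C_2n}$ half-spaces, with $C_2$ absolute, and the gap is at least $cn^2/d$.

Finally take $n=\lfloor\min\{\sqrt d,\ \log p/(C_2\log d)\}\rfloor$. If this is less than $6\log d$, then $\log p\le C\log^2d$, and the second term is at most a constant times the first. $\square$

### 4.3. Polynomials of higher degree

**Theorem 4.3.** *Fix $k\ge1$ and $\delta\in(0,1]$. For all large $d$ there are a union $\Omega$ of basic sets, described by $s$ normalized inequalities of degree at most $k$, and a measure $\nu\in\mathcal N_d$, such that*
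$$\log s\le C_k(\delta^2d)^{1/(k+1)}\log d,$$
*while $\mu(\Omega^\delta)\to0$ and $\nu(\Omega)\to1$ as $d\to\infty$.*

*Proof.* Let $n=\lceil K(\delta^2d)^{1/(k+1)}\rceil$, where $K$ depends only on $k$ and is chosen below. Let $X=(\Lambda+u)\cap\{|x|^2\le2n\}$, with $u$ such that $\nu_u(X)\ge1/2$. Since $\nu_u$ has mass at most $2$, we have $\#X\le(C\sqrt{d/n})^n$.

For $x\in X$ choose a unit vector $e_x$ with $x\in\mathbb Re_x$. Choose also a $1/2$-net $W_x$ of the unit sphere of $e_x^\perp$, with at most $5^n$ elements. In the variables $(t,y)\in\mathbb R\times\mathbb R^n$, let $A_x$ be defined by
$$t-\sqrt n-1\ge0,\qquad\pm\langle e_x,y-x\rangle\ge0,\qquad c_kt^{k-1}\langle w,y\rangle\ge0\quad(w\in W_x),$$
where the normalizing constant $c_k>0$ depends only on $k$.

Let $A=\bigcup_xA_x$. It contains $[\sqrt n+1,\infty)\times X$. So the product of the standard normal law and the measure of Lemma 4.1 gives $A$ a mass of at least $a:=\Phi(-\sqrt n-1)/4$.

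On $A_x^\delta$ we have $t\ge\sqrt n$ and $|\langle e_x,y-x\rangle|\le1$, and the distance from $y$ to $\mathbb Re_x$ is at most $r:=2\delta c_k^{-1}n^{-(k-1)/2}$. Bounding the Gaussian measure of each cylinder by its volume,
$$\mu(A^\delta)\le\Phi(-\sqrt n)\,C\sqrt d\,\big(Cr\sqrt d/n\big)^{n-1}.$$
Here $r\sqrt d/n\le2c_k^{-1}K^{-(k+1)/2}$ and $\Phi(-\sqrt n)\le e^{C\sqrt n}a$. So for a suitable $K$ and all large $d$, we have $\mu(A^\delta)\le e^{-n}a$.

Let $\Omega$ be the union of $\lceil n/a\rceil\le e^{Cn}$ copies of $A$ in disjoint blocks of variables, and let $\nu$ be the product measure. Then
$$s\le d^{Cn},\qquad\nu(\Omega)\ge1-e^{-n},\qquad\mu(\Omega^\delta)\le(n+1)e^{-n}.\qquad\square$$

## Conclusion

For the Gaussian measure, the direct approach of [18] does avoid the exponential cost of inclusion-exclusion. At fixed accuracy its order is $(\log p)^{2+o(1)}$ for half-spaces. With a fixed tolerance it is $(\log s)^{k+1+o(1)}$ for inequalities of degree $k$. The programs then have quasi-polynomial size, and neither exponent can be lowered using the moments alone.

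Two points remain open. We have not determined the powers of $\log d$. Also, for the semidefinite *lower* bound on a union of half-spaces, Remark 3.7 and (D) give only order $(\log p)^{3+o(1)}$, although Theorem 3.1(ii) shows that $(\log p)^{2+o(1)}$ moments carry enough information.

## References

1. Andoni A., Razenshteyn I. Optimal data-dependent hashing for approximate near neighbors. Proc. STOC, 2015.
2. Bazzi L. Polylogarithmic independence can fool DNF formulas. SIAM J. Comput. **38**, 2009.
3. Bogachev V.I. *Gaussian Measures*. AMS, Providence, 1998.
4. Chernozhukov V., Chetverikov D., Kato K. Detailed proof of Nazarov's inequality. arXiv:1711.10696.
5. Conway J.H., Sloane N.J.A. *Sphere Packings, Lattices and Groups*. Springer, New York, 1999.
6. Crouzeix M., Palencia C. The numerical range is a $(1+\sqrt2)$-spectral set. SIAM J. Matrix Anal. Appl. **38**, 2017.
7. Davies E.B. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.
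8. Diakonikolas I., Iakovidis G., Kane D.M., Ma M. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
9. Diakonikolas I., Kane D.M., Nelson J. Bounded independence fools degree-2 threshold functions. arXiv:0911.3389.
10. Fiorini S., Huynh T., Weltge S. Strengthening convex relaxations of 0/1-sets using Boolean formulas. Math. Program. **190**, 2021.
11. Henrion D., Lasserre J.B., Savorgnan C. Approximate volume and integration for basic semialgebraic sets. SIAM Review **51**, 2009.
12. Khrapchenko V.M. Method of determining lower bounds for the complexity of Π-schemes. Math. Notes **10**, 1971.
13. Klivans A., Meka R. Moment-matching polynomials. arXiv:1301.0820.
14. Klivans A., O'Donnell R., Servedio R. Learning geometric concepts via Gaussian surface area. Proc. FOCS, 2008.
15. Klivans A., Stavropoulos K., Vasilyan A. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.
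16. Korda M., Henrion D. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets. arXiv:1612.04146.
17. Lasserre J.B. Computing Gaussian and exponential measures of semi-algebraic sets. arXiv:1508.06132.
18. Lasserre J.B., Emin Y. Lebesgue and Gaussian measure of unions of basic semi-algebraic sets. arXiv:1706.08253.
19. Micciancio D., Regev O. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput. **37**, 2007.
20. O'Donnell R., Servedio R., Tan L.-Y. Fooling polytopes. J. ACM **69**, 2022.
21. Schlosser C., Tacchi M., Lazarev A. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
22. Talagrand M. *Upper and Lower Bounds for Stochastic Processes*. Springer, Heidelberg, 2014.
23. Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788.
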